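\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\homo}{\mathsf{H}}
\newcommand{\lfs}{\mathrm{lfs}}
\newcommand{\wlfs}{\mathrm{wlfs}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\diam}{\mathrm{diam}\,}

\title{Topology Inference at an Unknown Scale\\ for Data on Nonsmooth Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Dong, and Wang showed how to compute the Betti numbers of a smooth closed manifold of known dimension from an adaptive sample, without being told a scale. Their algorithm estimates normal spaces, and its sampling constant deteriorates as the dimension grows. We remove both the smoothness assumption and the dependence on the dimension. We measure density against a local version $\lfs_\mu$ of the $\mu$-reach. It equals the local feature size for $\mu=1$, and for smaller $\mu$ it can stay positive at creases and corners. We compute the homology of a closed topological manifold in $\R^k$ from any sample that is $\frac{\mu}{648}$-dense with respect to $\lfs_\mu$. The order in $\mu$ is optimal: no algorithm can do this for all $31\mu$-dense samples. From a $10^{-9}\mu^4$-dense sample we also extract a locally uniform subsample, as sparse as the feature size up to a factor depending only on $\mu$, and a single complex on it that is homotopy equivalent to the manifold. The main tool is a local homology test that certifies, from the sample alone, that the manifold is covered.
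\end{abstract}

\section{Introduction}

Most theorems on topology inference say that a complex built on a sample is correct if its scale is larger than the gaps in the sample and smaller than the features of the hidden space. Neither bound is visible in the data. When the density of the sample follows the local feature size $\lfs$ of Amenta and Bern~\cite{AB99}, both bounds also change from place to place.

Dey, Dong, and Wang~\cite{DDW} overcame this for a smooth closed manifold $X\subset\R^k$ of known dimension $s$. They estimate a normal space at each sample point, use these spaces to select a \emph{lean set} of midpoints of sample pairs, and take the distance to this set as the local scale. Their main theorem~\cite[Theorem 3.10]{DDW} recovers the $\Z_2$-Betti numbers of $X$ from a sparsified sample, provided the input is $\eps$-dense with respect to $\lfs$ for a sufficiently small $\eps$. The normal spaces cause two restrictions. Their error bound grows at least exponentially with $s$, so the admissible $\eps$ tends to zero with the dimension. They also do not exist at a crease or a corner. Extending the method to nonsmooth spaces is left open in~\cite{DDW}.

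Nonsmooth spaces are well understood when a scale is supplied. Homology can be recovered below the weak feature size~\cite{CL07,CO08}. The homotopy type can be recovered for sets of positive $\mu$-reach~\cite{CCL09,ALS13,Kim20}, a class that includes polyhedra for suitable $\mu$. See~\cite{Attali22} for tight bounds under positive reach and~\cite{Kom26} for recent results on geodesic subspaces. Cavanna and Sheehy~\cite{CS20} treat adaptive samples of compact sets, but they need an approximation of the set that defines the feature size. The automatic choices of scale that we know of use other assumptions. Divol~\cite{Divol} works with random samples of smooth manifolds. The parameter-free denoising of~\cite{BDWW} needs a uniformity condition on the sample. Giesen~\cite{Giesen} and Althaus and Mehlhorn~\cite{AM01} allow corners, but only on curves.

In this paper $X$ is a closed \emph{topological} manifold. We fix $\mu\in(0,1]$, which bounds how sharp a crease may be, and define a feature size $\lfs_\mu$ with $\lfs_1=\lfs$ whose infimum is the $\mu$-reach. Our algorithms receive the sample, $s$, and $\mu$. They receive no length, and the sample may be arbitrarily uneven as long as it is $\eps$-dense with respect to $\lfs_\mu$. We prove the following, with constants independent of $s$ and $k$.
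\begin{itemize}
\item If $\eps\le\mu/648$, we compute the homology of $X$ with any coefficients, and the sample determines the homotopy type (Theorem~\ref{thm:main}). For $\mu=1$ this gives the conclusion of~\cite[Theorem 3.10]{DDW} for $\eps\le 1/648$ in every dimension.
\item For $\eps=31\mu$, no algorithm can even count the components of $X$ (Theorem~\ref{thm:lower}). So the threshold is $\Theta(\mu)$. With a known scale, density below a quarter of the $\mu$-reach suffices~\cite{CL07}. The factor $\mu$ is therefore the cost of not knowing the scale.
\item If $\eps\le10^{-9}\mu^4$, we compute a function between $\lfs_\mu/11$ and twice the weak local feature size, a subsample that is uniform with respect to it, and one complex on this subsample that is homotopy equivalent to $X$ (Theorems~\ref{thm:sandwich}, \ref{thm:sparse}, and~\ref{thm:main}).
\end{itemize}
The number $\mu$ is dimensionless and can be fixed once. For instance, $\mu=\frac12$ covers all smooth manifolds and also permits creases with dihedral angles above $60^\circ$. If one asks only for correctness on all sufficiently dense samples, $\mu$ can be dropped as well (Corollary~\ref{cor:nomu}).

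Our approach is to find the gaps of the sample before looking for the features of $X$. A relative $s$-cycle in an $s$-manifold must cover any connected region in which it is nontrivial. So a suitable local cycle in a union of balls proves that the sample has no large hole nearby, and the absence of such a cycle proves that the balls are too small. We enlarge the balls only in the second case. Once the gaps are known, a barycenter of sample points that is far from the sample on the scale of the gaps must indicate a true feature. This gives a lean set without normals.

Several ingredients have precedents. Certifying coverage by top-dimensional relative homology is due to de Silva and Ghrist~\cite{dSG07}, who consider a Euclidean domain with marked boundary sensors and given radii. Bobrowski, Mukherjee, and Taylor~\cite{BMT17} use the top Betti number to choose a density level for random samples. Local homology at a given scale is used for dimension detection in~\cite{DFW14}. The lean set and the decimation follow~\cite{DDW}. Our criterion for lean points is related to the stability of critical points~\cite{CCL09} and to convexity defects~\cite{ALS13}.

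\section{Sparsification}

Throughout, $X\subset\R^k$ is a nonempty compact topological manifold without boundary, of dimension $s\ge1$. It need not be connected or orientable. Balls $B(x,r)$ are open. For a finite set $A$ and a function or constant $u$ that is positive on $A$, we write
\[
A^u=\bigcup_{q\in A}B(q,u(q)),
\]
and $C^u(A)$ for the nerve of these balls. By the functorial nerve theorem~\cite{BKRR}, $A^u$ and $C^u(A)$ are homotopy equivalent, naturally with respect to enlarging $A$ and $u$. All homology maps between unions of balls, or pairs of them, can thus be computed on nerves.

\paragraph{Feature sizes and the sampling condition.}
Write $d_A(y)$ for the distance from $y$ to a set $A$, and $\Pi(y)$ for the set of points of $X$ nearest to $y$. For $y\notin X$, the gradient $\nabla(y)$ of Lieutier~\cite{Lieu04} is the shortest vector in the convex hull of the unit vectors $n_x=(y-x)/d_X(y)$, $x\in\Pi(y)$. Thus $\langle\nabla(y),n_x\rangle\ge|\nabla(y)|^2$. The one-sided derivative of $d_X$ at $y$ in a direction $e$ is $\min_x\langle e,n_x\rangle$. If $\nabla(y)\neq0$, the largest such derivative over unit vectors is therefore $|\nabla(y)|$.

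A point with $\nabla(y)=0$ is \emph{critical}, and the weak local feature size $\wlfs(x)$ is the distance from $x$ to the critical points. Critical points exist. Indeed, the $\Z_2$ fundamental class of $X$ is nonzero in a thin offset, which retracts to $X$, and zero in a thick one. By the isotopy lemma~\cite{Grove}, this requires a critical point.

Following~\cite{CCL09}, let $M_\mu=\{y\notin X:|\nabla(y)|<\mu\}$ and $\reach_\mu(X)=\inf_{M_\mu}d_X$. We localize the $\mu$-reach as follows.

\begin{definition}
For $\mu\in(0,1]$ and $x\in\R^k$, let
\[
\lfs_\mu(x)=\inf_{y\in M_\mu}\max\{d_X(y),\ \mu|x-y|\}.
\]
\end{definition}

This function is $\mu$-Lipschitz, is at least $\reach_\mu(X)$, and satisfies $\lfs_\mu(y)\le d_X(y)$ for $y\in M_\mu$. The closure of $M_1$ is the medial axis, and $d_X(y)\le|x-y|$ for $x\in X$. Hence on $X$ we have
\[
\lfs_1=\lfs\qquad\text{and}\qquad\mu\cdot\lfs\le\lfs_\mu\le\wlfs .
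\]

We use the terminology of~\cite{DDW}. With respect to a function $\phi$, a finite set $P\subset X$ is \emph{$c$-dense} if $d_P\le c\phi$ on $X$, and \emph{$c$-sparse} if $|p-q|\ge c\phi(p)$ for distinct $p,q\in P$. It is \emph{$(c_1,c_2)$-uniform} if it is $c_1$-dense and $c_2$-sparse.

\begin{assumption}\label{as}
$\reach_\mu(X)>0$, and $P\subset X$ is a set of $n$ points that is $\eps$-dense with respect to $f:=\lfs_\mu$, where $\eps\le\frac1{16}$.
\end{assumption}

For a function $u$ on $\R^k$, put $X_u=\{y:d_X(y)<u(y)\}$, and let $T=X_{f/2}$. The next lemma replaces the nearest-point projection. It is an adaptive form of the usual flow argument~\cite{Grove,CCL09} and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:flow}
There is a retraction $\pi:T\to X$ with $|\pi(y)-y|\le2d_X(y)/\mu$. If $u\le f/2$ is $\frac\mu2$-Lipschitz and positive on $X$, then $X_u$ deformation retracts to $X$, with final map $\pi$.
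\end{lemma}

If $q\in X$, $t\le f(q)/3$, and $y\in B(q,t)$, then $d_X(y)<t$ and $f(y)\ge2t$. Consequently,
\begin{equation}\label{eq:ball}
B(q,t)\subset T\quad\text{and}\quad\pi(B(q,t))\subset B(q,3t/\mu)\qquad\text{for }q\in X,\ t\le f(q)/3 .
\end{equation}

\begin{lemma}\label{lem:basic}
Every component of $X$ meets $P$. Every $p\in P$ has another sample point within distance $4\eps f(p)$, and $f(p)\le4\,\diam P$.
\end{lemma}
\begin{proof}
A point $x\in X$ and its nearest sample point both lie in the connected set $\pi(B(x,f(x)/3))$. This proves the first claim.

The component $Y$ of $p$ is not contained in $B(p,f(p)/3)$. Otherwise $\pi$ would retract this ball onto $Y$, whereas $\homo_s(Y;\Z_2)\ne0$. So for each $t\le f(p)/3$ there is a point of $Y$ at distance $t$ from $p$, and it has a sample point within $\frac43\eps f(p)$. Taking $t=2\eps f(p)$ and $t=f(p)/3$ gives the other two claims.
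\end{proof}

\subsection{Coverage test}

The test below asks whether balls of radius $b$ cover $X$ near a sample point $p$. Homology in this subsection has $\Z_2$ coefficients.

\begin{definition}\label{def:test}
Given $p\in P$ and $b>0$, put $r=\mu b/6$, $a=2r$, and $c=3b/\mu$. Define three sets.
\begin{enumerate}
\item $S$ is a maximal subset of $P\cap B(p,6c)$ that contains $p$ and has pairwise distances at least $r$.
\item $O=S\setminus B(p,5c)$.
\item $I$ consists of the points of $S\cap B(p,3c)$ that lie in the component of $p$ in $(S\cap B(p,3c))^b$.
\end{enumerate}
{\sc Test}$(p,b)$ \emph{accepts} if the map $\homo_s(S^a,O^a)\to\homo_s(S^b,(S\setminus I)^b)$ induced by inclusion is nonzero.
\end{definition}

Near a sharp crease, several sheets of $X$ pass close to $p$. The set $I$ ensures that the cycle found by the test covers the sheet through $p$.

\begin{proposition}\label{prop:test}
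Let $b\le f(p)/21$.
\begin{enumerate}
\item If $d_P\le r$ on $X\cap B(p,6c)$, then {\sc Test}$(p,b)$ accepts.
\item If {\sc Test}$(p,b)$ accepts, then $d_P<b$ on $X\cap B(p,4b)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Note that $c\ge3b\ge18r$. Each $q\in S$ has $f(q)\ge f(p)-6\mu c=f(p)-18b\ge3b$. So~\eqref{eq:ball} applies to the balls $B(q,a)$ and $B(q,b)$, and it also applies to $B(p,4b)$. Their images under $\pi$ lie in $B(q,b)$, $B(q,c)$, and $B(p,4c)$ respectively.

\smallskip
(1) Let $D=X\cap B(p,6c-r)$ and $E=\{x\in X:|x-p|\le5c+a\}$. Then $E$ is a compact subset of the open set $D\subset X$. By the hypothesis and the maximality of $S$, we have $D\subset S^a$. Hence also $D\setminus E\subset O^a$.

We claim that $p\notin\pi((S\setminus I)^b)$. Suppose that $q\in S$ and that $Z=\pi(B(q,b))$ contains $p$. The set $Z$ is connected, contains $q$, and lies in $X\cap B(q,c)\subset X\cap B(p,2c)\subset D$. The balls $B(q',b)$ with $q'\in S$ that meet $Z$ cover $Z$, so their union is connected. Their centers lie in $B(p,3c)$ and include $p$ and $q$. Thus $q\in I$, which proves the claim.

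We therefore have maps of pairs
\[
(D,D\setminus E)\hookrightarrow(S^a,O^a)\hookrightarrow(S^b,(S\setminus I)^b)\xrightarrow{\ \pi\ }(X,X\setminus\{p\}),
\]
whose composition is the inclusion. By excision, the fundamental class of $X$ gives a class in $\homo_s(D,D\setminus E)$. The composition sends it to the generator of $\homo_s(X,X\setminus\{p\})$. So the middle map is nonzero on $\homo_s$.

\smallskip
(2) Let $\Gamma$ be the component of $p$ in $X\cap B(p,4c)$. The sets $\pi(B(p,4b))$ and $\pi(I^b)$ are connected, contain $p$, and lie in $B(p,4c)$. Since $\pi$ fixes $X$, it follows that
\begin{equation}\label{eq:gamma}
X\cap B(p,4b)\subset\Gamma\qquad\text{and}\qquad X\cap I^b\subset\Gamma .
\end{equation}
It suffices to show that $\Gamma$ is contained in the open subset $U=X\cap S^b$ of $X$. We assume that it is not, and show that the test rejects.

Let $z$ be a singular $s$-chain in $S^a$ with boundary in $O^a$. For $q\in S$ and $y\in B(q,a)$, the segment from $y$ to $\pi(y)$ lies in $B(q,b)$. Hence $z$ is homologous in $(S^b,O^b)$ to $z'=\pi_\#z$, a chain in $U$ with boundary in $X\cap O^b$. As $O^b$ misses $B(p,4c)$, this boundary misses $\Gamma$. The class of $z'$ in $\homo_s(X,X\setminus\{x\})\cong\Z_2$ is then a locally constant function of $x\in\Gamma$. It vanishes at any point of $\Gamma\setminus U$, so it vanishes on all of $\Gamma$.

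Now let $A=U\setminus(S\setminus I)^b$. This set is closed in the $s$-manifold $U$, and $A\subset\Gamma$ by~\eqref{eq:gamma}. The chain $z'$ is a cycle of $(U,U\setminus A)$. For a closed subset $A$ of an $s$-manifold $U$, a class in $\homo_s(U,U\setminus A)$ is zero if its image in $\homo_s(U,U\setminus\{x\})$ is zero for every $x\in A$~\cite[Theorem VI.7.8]{Bredon}. So $z'$ is zero in $\homo_s(U,U\setminus A)$. Therefore $z'$, and with it $z$, is zero in $\homo_s(S^b,(S\setminus I)^b)$.
\end{proof}

\subsection{Computing the resolution}

Proposition~\ref{prop:test} says nothing when $b$ is large compared with the unknown $f(p)$. Algorithm {\sc Resolve} never enters that range, because it starts from below and increases a radius only when the radius is provably small. The number $\eta$ will be fixed later as a function of $\mu$.

\begin{algorithm}[h]
\caption{{\sc Resolve}$(P,s,\mu,\eta)$}
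\begin{algorithmic}[1]
\STATE for each $p\in P$, set $t_p$ to the distance from $p$ to $P\setminus\{p\}$;
\STATE at all times, let $h(x):=\max_{p\in P}\,(t_p-\eta\mu|x-p|)$;
\WHILE{some $p\in P$ has $t_p\le h(p)/2$ or is rejected by {\sc Test}$(p,\frac23t_p)$}
\STATE $t_p:=2t_p$;
\ENDWHILE
\STATE return $h$.
\end{algorithmic}
\end{algorithm}

Let $\Delta$ be the ratio of the largest to the smallest distance between distinct sample points.

\begin{theorem}\label{thm:resolve}
Let $\eta\le\frac1{18}$ and $\eps\le\eta\mu/36$. Then {\sc Resolve} stops after at most $n\log_2\Delta$ doublings. Its output $h$ is $\eta\mu$-Lipschitz, is positive on $P$, and satisfies
\[
h\le\eta f\qquad\text{and}\qquad X\subset P^h .
\]
\end{theorem}
\begin{proof}
We show that $t_p\le\eta f(p)$ holds for all $p$ throughout. Since $f$ is $\mu$-Lipschitz, this invariant implies $h\le\eta f$. It also implies that every test is run with $b=\frac23t_p\le f(p)/27$. The invariant holds initially by Lemma~\ref{lem:basic}.

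Suppose that $t_p>\eta f(p)/2$. Then $t_p>h(p)/2$, and the test at $p$ has $r=\mu t_p/9>2\eps f(p)$. On $X\cap B(p,6c)$ we have $f\le f(p)+18b\le2f(p)$, and so $d_P\le r$. The test accepts by Proposition~\ref{prop:test}(1), and $t_p$ is not doubled. This proves the invariant. By Lemma~\ref{lem:basic}, $t_p$ stays below $\diam P$, which bounds the number of doublings.

At termination, every $p$ is accepted with a radius $b$ satisfying $h(p)/3<b\le2h(p)/3$. Let $x\in X\cap B(p,\frac43h(p))$. Proposition~\ref{prop:test}(2) gives $q\in P$ with $|x-q|<\frac23h(p)$. Then $|p-q|<2h(p)$, so $h(q)\ge\frac89h(p)$ and $x\in B(q,h(q))$. We have shown that $X\cap P^{4h/3}\subset P^h$. Hence $X\cap P^h$ is both open and closed in $X$. It meets every component by Lemma~\ref{lem:basic}, so it equals $X$.
\end{proof}

A test involves $N\le\min\{n,(1+216/\mu^2)^k\}$ points and at most $N^{s+2}$ simplices. It need not be repeated until $t_p$ changes. So {\sc Resolve} runs in time polynomial in $n$, $k$, and $\log\Delta$ for fixed $s$, and in time $O(n^2\log\Delta)$ for fixed $k$ and $\mu$.

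\subsection{Lean set}\label{sec:lean}

The function $h$ is enough for homology inference, but it reflects the gaps of $P$ and can be far smaller than $f$. To sparsify, we also need to locate the features of $X$. In this subsection and the next, set
\begin{equation}\label{eq:const}
\gamma=\frac{\mu^2}{200},\qquad\eta=\frac{\gamma^2}{600\mu},\qquad m=\Big\lceil\Big(\frac{12}{5\mu^2}-1\Big)^2\Big\rceil .
\end{equation}
Assume $\eps\le10^{-9}\mu^4$, which implies $\eps\le\eta\mu/36$, and let $h$ be the output of {\sc Resolve}. The choice of $m$ gives $m\ge2$ and $2/(\sqrt m+1)\le\frac56\mu^2$. For $\mu=1$ we have $m=2$, so our lean points are midpoints, as in~\cite{DDW}.

\begin{definition}
Let $p_1,\dots,p_m\in P$, with repetitions allowed, have barycenter $v$ and variance $V=\frac1m\sum_i|p_i-v|^2$. The tuple is \emph{good} if
\[
d_P(v)^2\ge\big(1-\tfrac78\mu^2\big)V\qquad\text{and}\qquad h(v)\le\gamma\,d_P(v).
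\]
The \emph{lean set} $L$ consists of the barycenters of good tuples. The \emph{lean feature size} is
\[
\ell(x)=\min_{v\in L}\max\{d_P(v),\ \mu|x-v|\}.
\]
\end{definition}

\begin{theorem}\label{thm:sandwich}
The set $L$ is nonempty, $\ell$ is $\mu$-Lipschitz, and $\frac1{11}\lfs_\mu\le\ell\le2\,\wlfs$ on $X$.
\end{theorem}

We derive this from two propositions. The first finds a lean point near each almost critical point of $d_P$. Its averaging step is Maurey's argument~\cite{Pisier}.

\begin{proposition}\label{prop:up}
Let $y$ lie in the convex hull of $q_1,\dots,q_j\in P$, and let $R=\max_i|y-q_i|$. If $d_P(y)\ge(1-\gamma)R$ and $h(q_1)\le\gamma R/6$, then some $v\in L$ has $|v-y|\le R/\sqrt2$ and $d_P(v)\le R$.
\end{proposition}
\begin{proof}
Draw $m$ points independently from a distribution on $\{q_1,\dots,q_j\}$ with mean $y$. The expected squared distance from their barycenter to $y$ is at most $R^2/m$. Fix an outcome whose barycenter $v$ has $e:=|v-y|\le R/\sqrt m$. Its variance satisfies $d_P(v)^2\le V\le R^2-e^2$.

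Since $R\le\frac72(R-e)$, we have $d_P(v)\ge(1-\gamma)R-e\ge(1-\frac72\gamma)(R-e)$. Therefore
\[
\frac{d_P(v)^2}{V}\ge(1-7\gamma)\frac{R-e}{R+e}\ge(1-7\gamma)\Big(1-\frac2{\sqrt m+1}\Big)\ge1-7\gamma-\frac56\mu^2\ge1-\frac78\mu^2 .
\]
Also $d_P(v)\ge(1-\gamma-1/\sqrt2)R\ge R/4$, while $h(v)\le h(q_1)+2\eta\mu R\le\gamma R/4$. So the tuple is good.
\end{proof}

The second proposition shows that gaps in the sample do not create lean points.

\begin{proposition}\label{prop:low}
Every $v\in L$ satisfies $f(v)\le10\,d_P(v)$.
\end{proposition}
\begin{proof}
Put $d=d_P(v)$. Since $h>0$ on $P$, goodness forces $d>0$, and so $V\ge d^2>0$. Take $x\in\Pi(v)$ and $p\in P$ with $|x-p|<h(p)$. As $|v-x|\le d$, we get $h(p)\le\gamma d+\eta\mu(d+h(p))$, and hence $h(p)\le2\gamma d$. Thus $d_X(v)\ge d-h(p)\ge(1-2\gamma)d$. With $\nu=\mu\sqrt{0.9}$, this gives
\begin{equation}\label{eq:deep}
d_X(v)^2\ge\big(1-4\gamma-\tfrac78\mu^2\big)V>(1-\nu^2)V .
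\end{equation}

Every $y\in\R^k$ satisfies $d_X(y)^2\le\frac1m\sum_i|y-p_i|^2=V+|y-v|^2$. Maximize $F(y)=d_X(y)-\nu|y-v|$ over the closed ball of radius $t=\nu\sqrt{V/(1-\nu^2)}$ about $v$. On its boundary, \eqref{eq:deep} gives
\[
F\le\sqrt{V+t^2}-\nu t=\sqrt{(1-\nu^2)V}<F(v).
\]
So the maximum is attained at an interior point $y$, and $d_X(y)\ge F(v)>0$. At $y$, the function $d_X$ cannot increase at a rate above $\nu$ in any direction. Hence $|\nabla(y)|\le\nu<\mu$, that is, $y\in M_\mu$. Using~\eqref{eq:deep} again,
\[
f(v)\le\max\{d_X(y),\mu t\}\le\sqrt{V+t^2}=\sqrt{\frac V{1-\nu^2}}\le\frac{d_X(v)}{1-\nu^2}\le10\,d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
Let $y_0$ be a critical point and $d=d_X(y_0)$, so that $f(y_0)\le d$. Write $y_0$ as a convex combination of points $x_i\in\Pi(y_0)$. Each has $f(x_i)\le2d$, and hence a sample point $q_i$ within $2\eps d$. The same combination $y$ of the $q_i$ is within $2\eps d$ of $y_0$. With $R=\max_i|y-q_i|$, we obtain
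\[
(1-2\eps)d\le d_P(y)\le R\le(1+4\eps)d .
\]
So $d_P(y)\ge(1-6\eps)R\ge(1-\gamma)R$ and $h(q_1)\le\eta f(q_1)\le3\eta d\le\gamma R/6$. Proposition~\ref{prop:up} yields a point $v\in L$. Every $x\in X$ has $|x-y_0|\ge d$, and therefore
\[
\ell(x)\le\max\{R,\ |x-y_0|+2\eps d+R/\sqrt2\}\le2|x-y_0| .
\]
This proves the upper bound. The Lipschitz property is immediate from the definition. Finally, if $v$ attains the minimum defining $\ell(x)$, Proposition~\ref{prop:low} gives $f(x)\le f(v)+\mu|x-v|\le11\,\ell(x)$.
\end{proof}

\subsection{Computations for sparsification}

We use the greedy decimation of~\cite{DDW}. For a function $\phi$ that is positive on $P$, {\sc Decimate}$(P,\phi)$ repeatedly selects a remaining point $q$ with the largest value of $\phi$ and discards all other remaining points in $B(q,\phi(q))$. The selected set $Q$ is $1$-sparse with respect to $\phi$. Moreover,
\begin{equation}\label{eq:dec}
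\text{each $p\in P$ has a point $q\in Q$ with $|p-q|<\phi(q)$ and $\phi(p)\le\phi(q)$.}
\end{equation}
In particular, $X\subset P^\phi$ implies $X\subset Q^{2\phi}$.

\begin{algorithm}[h]
\caption{{\sc Sparsify}$(P,s,\mu)$}
\begin{algorithmic}[1]
\STATE set $\gamma,\eta,m$ by~\eqref{eq:const}; \ $\rho:=\gamma^2/(32\mu)$; \ $h:=$ {\sc Resolve}$(P,s,\mu,\eta)$;
\STATE compute $L$ by checking all $m$-tuples, and evaluate $\ell$ on $P$;
\STATE return $Q:=$ {\sc Decimate}$(P,\rho\ell)$ and the radii $w:=\gamma\ell/(8\mu)$.
\end{algorithmic}
\end{algorithm}

Steps 2 and 3 take $O(kn^{m+1})$ time for fixed $\mu$, which is $O(kn^3)$ for $\mu=1$. No subdivision of the ambient space is built.

\begin{theorem}\label{thm:sparse}
If $\eps\le10^{-9}\mu^4$, the output $Q$ of {\sc Sparsify} is $(3\rho,\rho)$-uniform with respect to $\ell$, where $\rho=\mu^3/1280000$. In particular, it is $\frac\rho{11}$-sparse with respect to $\lfs_\mu$.
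\end{theorem}
\begin{proof}
Sparsity follows from the decimation and Theorem~\ref{thm:sandwich}. On $P$ we have $h\le11\eta\ell\le\rho\ell$, so $X\subset P^{\rho\ell}$ and hence $X\subset Q^{2\rho\ell}$. Thus each $x\in X$ has $q\in Q$ with $|x-q|<2\rho\ell(q)\le2\rho(\ell(x)+|x-q|)$. This gives $|x-q|\le3\rho\ell(x)$.
\end{proof}

\section{Homology inference}

We first show that any cover of $X$ by small balls with slowly varying radii determines its homology. We then show that the balls can be enlarged to the radii $w$, and most of them removed, without changing the homotopy type of their union.

\subsection{Offsets and interleaving}

The next proposition adapts the interleaving argument of~\cite{CL07,CO08,DDW} to the offsets $X_u$.

\begin{proposition}\label{prop:inter}
Let $u\le f/9$ be a $\frac\mu9$-Lipschitz function on $\R^k$. Let $A\subset X$ be a finite set on which $u$ is positive, and suppose that $X\subset A^u$. Then
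\[
X\subset A^u\subset X_{3u/2}\subset A^{3u}\subset T,
\]
and $X_{3u/2}$ deformation retracts to $X$ with final map $\pi$. For every $i$ and any coefficients, the image of $\homo_i(A^u)\to\homo_i(A^{3u})$ is isomorphic to $\homo_i(X)$.
\end{proposition}
\begin{proof}
If $q\in A$ and $y\in B(q,u(q))$, then $u(y)\ge\frac89u(q)$, so $d_X(y)<\frac32u(y)$. This gives the second inclusion and shows that $u>0$ on $X$. Lemma~\ref{lem:flow} now applies to $3u/2$.

If $y\in X_{3u/2}$, choose $q\in A$ whose ball $B(q,u(q))$ meets $\Pi(y)$. Then
\[
|y-q|<\tfrac32u(y)+u(q)\le\tfrac52u(q)+\tfrac16|y-q|,
\]
so $|y-q|<3u(q)$. The last inclusion follows from~\eqref{eq:ball}.

The map $\homo_i(X)\to\homo_i(X_{3u/2})$ is an isomorphism. Hence $\homo_i(A^u)$ and $\homo_i(X)$ have the same image in $\homo_i(A^{3u})$. The map $\homo_i(X)\to\homo_i(A^{3u})$ is injective because $\pi$ retracts $A^{3u}$ to $X$.
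\end{proof}

\subsection{Growing the balls}

This subsection uses the setting of Section~\ref{sec:lean}. The radii $w$ may exceed $f$, so the retraction $\pi$ is no longer available. We use the lean set instead.

\begin{definition}
A pair $(A,u)$ with $A\subset P$ and $u:P\to\R$ is \emph{admissible} if
\begin{enumerate}
\item $u$ is $\frac\gamma4$-Lipschitz;
\item $6h/\gamma\le u<\ell/2$ on $P$;
\item each $p\in P$ has a point $q\in A$ with $|p-q|\le\frac\gamma4u(q)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:grow}
If $(A,u_0)$ and $(A,u_1)$ are admissible and $u_0<u_1$, then the inclusion $A^{u_0}\subset A^{u_1}$ is a homotopy equivalence.
\end{proposition}
\begin{proof}
For $t\in[0,1]$, let $u_t=(1-t)u_0+tu_1$. The pair $(A,u_t)$ is admissible, and $A^{u_t}=\{\psi<t\}$ for
\[
\psi(y)=\min_{q\in A}\frac{|y-q|-u_0(q)}{u_1(q)-u_0(q)} .
\]
Let $\psi(y)=t\in[0,1]$ and write $u=u_t$. Then $|y-q|\ge u(q)$ for all $q\in A$. Call $q$ \emph{active} if equality holds. We claim that $y$ is not in the convex hull of the active points.

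Suppose that it is. Let $q_1$ be an active point farthest from $y$, and let $R=u(q_1)=|y-q_1|$. Let $p$ be a point of $P$ nearest to $y$. Then $|p-q_1|\le2R$, so $u(p)\ge(1-\frac\gamma2)R$. Choose $q\in A$ for $p$ by condition 3. Then $u(p)\le(1+\frac{\gamma^2}{16})u(q)$, and
\[
d_P(y)\ge|y-q|-|p-q|\ge(1-\tfrac\gamma4)u(q)\ge(1-\tfrac\gamma2)u(p)\ge(1-\gamma)R .
\]
Condition 2 gives $h(q_1)\le\gamma R/6$. By Proposition~\ref{prop:up}, some $v\in L$ has $d_P(v)\le R$ and $|v-q_1|\le2R$. So $\ell(q_1)\le2u(q_1)$, which contradicts condition 2. This proves the claim.

At each point of the compact set $\psi^{-1}[0,1]$, some direction therefore strictly decreases the distances to all active points. In a neighborhood of that point, $\psi$ decreases at a positive rate in the same direction. Add finitely many such directions, weighted by bump functions supported in these neighborhoods. The result is a smooth, compactly supported vector field along which $\psi$ never increases, and decreases at a uniform rate on $\psi^{-1}[0,1]$. Its flow preserves $\{\psi<0\}$ and $\{\psi<1\}$, and carries the second set into the first in finite time. This gives a homotopy inverse of the inclusion.
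\end{proof}

\subsection{Computations for topology inference}

\begin{algorithm}[h]
\caption{{\sc CoverTopo}$(P,s,\mu)$}
\begin{algorithmic}[1]
\STATE $h:=$ {\sc Resolve}$(P,s,\mu,\frac1{18})$; \ $Q:=$ {\sc Decimate}$(P,h)$;
\STATE for $0\le i\le s$, return the image of $\homo_i(C^{2h}(Q))\to\homo_i(C^{6h}(Q))$.
\end{algorithmic}
\end{algorithm}

Only the $(s+1)$-skeleta of the nerves are needed in step 2. We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\mu\in(0,1]$, and let $X\subset\R^k$ be a compact topological manifold without boundary, of dimension $s\ge1$ and positive $\mu$-reach. Let $P\subset X$ be finite and $\eps$-dense with respect to $\lfs_\mu$.
\begin{enumerate}
\item If $\eps\le\mu/648$, then {\sc CoverTopo}$(P,s,\mu)$ returns the homology groups of $X$, for any choice of coefficients. Any two manifolds that satisfy these hypotheses for the same $P$, $s$, and $\mu$ are homotopy equivalent.
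\item If $\eps\le10^{-9}\mu^4$ and $(Q,w)$ is the output of {\sc Sparsify}$(P,s,\mu)$, then $C^w(Q)$ is homotopy equivalent to $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Theorem~\ref{thm:resolve} applies with $\eta=\frac1{18}$. So $u=2h$ is $\frac\mu9$-Lipschitz and at most $f/9$, and $X\subset Q^u$ by~\eqref{eq:dec}. Proposition~\ref{prop:inter} gives the first assertion.

Let $X'$ be a second such manifold, with retraction $\pi'$. The set $Q$ and the function $u$ depend only on the input. Hence $X'\subset Q^u\subset X_{3u/2}\subset Q^{3u}$, and $\pi'$ is defined on $Q^{3u}$. The deformation retraction of $X_{3u/2}$ gives a homotopy in $Q^{3u}$ from the inclusion of $X'$ to $\pi|_{X'}$. Composing with $\pi'$ shows that $\pi'\circ\pi|_{X'}$ is homotopic to the identity of $X'$. By symmetry, $\pi\circ\pi'|_X$ is homotopic to the identity of $X$.

\smallskip
(2) We use the following fact twice. If $g_2g_1$ and $g_3g_2$ are homotopy equivalences, then so are $g_1$, $g_2$, and $g_3$.

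Put $u=6h/\gamma$. This function is $\frac\gamma{100}$-Lipschitz and at most $\frac\gamma{100\mu}f$. By Theorem~\ref{thm:sandwich}, on $P$ we have
\[
u\le\frac{11\gamma}{100\mu}\,\ell<\frac\gamma{8\mu}\,\ell=w .
\]
The function $w$ is $\frac\gamma8$-Lipschitz, and $3w<\ell/2$. So $(P,u)$, $(P,3u)$, $(P,w)$, and $(P,2w)$ are admissible. Since $\rho\ell=\frac\gamma4w$, property~\eqref{eq:dec} shows that $(Q,w)$ and $(Q,2w)$ are admissible and that $P^w\subset Q^{2w}$.

As $X\subset P^h\subset P^u$, Proposition~\ref{prop:inter} gives the chain $X\subset P^u\subset X_{3u/2}\subset P^{3u}$, in which $X\subset X_{3u/2}$ is a homotopy equivalence. So is $P^u\subset P^{3u}$, by Proposition~\ref{prop:grow}. Hence $X\simeq P^u$. Proposition~\ref{prop:grow} also gives $P^u\simeq P^w$, and it shows that in the chain
\[
Q^w\subset P^w\subset Q^{2w}\subset P^{2w}
\]
both two-step inclusions are homotopy equivalences. Therefore $X\simeq P^w\simeq Q^w\simeq C^w(Q)$.
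\end{proof}

\section{Lower bound and discussion}

The sampling condition in Theorem~\ref{thm:main}(1) is optimal up to a constant factor, even for samples that are dense relative to the global $\mu$-reach. The construction is in Appendix~\ref{app}.

\begin{theorem}\label{thm:lower}
Let $s\ge1$, $0<\mu\le\frac1{32}$, and $\eps'>0$. There are closed $s$-manifolds $X,X'\subset\R^{s+1}$ of positive $\mu$-reach and a finite set $P\subset X\cap X'$ with the following properties.
\begin{enumerate}
\item $X$ is a topological sphere, and $d_P\le\eps'\,\reach_\mu(X)$ on $X$.
\item $X'$ is a disjoint union of two topological spheres, and $d_P\le31\mu\,\reach_\mu(X')$ on $X'$.
\end{enumerate}
\end{theorem}

An algorithm that sees only $P$, $s$, and $\mu$ must give the wrong $\homo_0$ for one of the two manifolds. Since $\reach_\mu\le\wlfs$ and $\mu$ can be arbitrarily small, there is also no $\eps>0$ for which $\eps$-density with respect to $\wlfs$ suffices in general.

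\paragraph{Extensions.}
We close with the case of unknown $\mu$, with more general spaces, and with what remains open.

\medskip\noindent{\bf Unknown $\mu$:}
The manifold $X'$ above has $\reach_{1/2}(X')\ge1/\sqrt2$, and $P$ is within $31\mu/\sqrt2$ of all its points. For small $\mu$ and $\eps'$, the same sample thus meets the hypothesis of Theorem~\ref{thm:main}(1) for $X'$ with the value $\frac12$, and for $X$ with the value $\mu$. So no single algorithm has that guarantee for all values at once. If the required density may depend on the manifold in other ways, one algorithm does suffice.

\begin{corollary}\label{cor:nomu}
There is an algorithm with input $P$ and $s$ alone that has the following property. For every closed $s$-manifold $X\subset\R^k$ whose $\mu$-reach is positive for some $\mu$, there is $\delta>0$ such that it returns the homology of $X$ from every finite $P\subset X$ with $d_P\le\delta$ on $X$.
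\end{corollary}
\begin{proof}
For $j\ge1$, let $\mu_j=2^{-j}$ and $b_j=\mu_j^2\,\diam P$. Call $j$ \emph{accepted} if {\sc Test}$(p,b_j)$, run with $\mu_j$, accepts every $p\in P$. Once $18\mu_j\,\diam P$ is below the smallest distance in $P$, we have $S=\{p\}$ and the test rejects. So the algorithm can find the largest accepted $j$. It then runs {\sc CoverTopo} with the constant function $h=\frac32b_j$ in place of the output of {\sc Resolve}.

Let $R=\reach_\mu(X)>0$. Choose $j_0$ with $\mu_{j_0}\le\mu$ and $\mu_{j_0}^2\diam X\le R/27$, and put $\delta=\mu_{j_0}^3\diam X/12$. For $j\ge j_0$, Assumption~\ref{as} holds with $\mu_j$, and $b_j\le R/27\le\lfs_{\mu_j}/27$. Since $\diam P\ge\frac12\diam X$, we have $\delta\le\mu_{j_0}b_{j_0}/6$. So $j_0$ is accepted by Proposition~\ref{prop:test}(1), and the chosen $j$ is at least $j_0$. The last paragraph of the proof of Theorem~\ref{thm:resolve}, with all $t_p=h$, gives $X\subset P^h$. Proposition~\ref{prop:inter} with $u=2h$ completes the proof.
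\end{proof}

\noindent{\bf Compacts:}
The results do not extend to all compact sets of positive reach, even when the dimension is known. Remove a small open cap from the unit $s$-sphere. The remaining set has positive reach and $\lfs\le1$. If the cap is small enough, an $\eps$-dense sample of that set is a $2\eps$-dense sample of the whole sphere, although the two have different homology. The dimension must also be given, since a dense sample of a tightly wound curve can be a dense sample of a surface~\cite{GO08}.

\medskip\noindent{\bf Open problems:}
Our samples lie on $X$, and we have not treated noise. The constants in {\sc Sparsify} are not optimized and are far from practical, and we have not implemented the algorithms. We also do not know whether sparsification to the level of $\lfs_\mu$ is possible at the optimal density $\Theta(\mu)$, in place of $\Theta(\mu^4)$.

\appendix
\section{Missing Proofs}\label{app}

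\paragraph{Proof of Lemma~\ref{lem:flow}.}
The open set $\Omega=\{y:0<d_X(y)<f(y)\}$ misses $M_\mu$. At $y\in\Omega$, the unit vector $e=\nabla(y)/|\nabla(y)|$ therefore has $\langle e,n_x\rangle\ge\mu$ for all $x\in\Pi(y)$. Since $\Pi$ is upper semicontinuous, the same $e$ satisfies these inequalities with $\mu/2$ at all nearby points. A partition of unity gives a smooth field $W$ on $\Omega$ with $|W|\le1$ and $\langle W(y),n_x\rangle\ge\mu/2$ for all $y\in\Omega$ and $x\in\Pi(y)$.

Along an orbit of $-W$, the function $d_X$ decreases at rate at least $\mu/2$. So $d_X-u$ does not increase for any $\frac\mu2$-Lipschitz $u$, and in particular for $u=f/2$. The maximal orbit from $y\in T\setminus X$ is defined for a time $\tau(y)\le2d_X(y)/\mu$. Its speed is at most $1$, so it converges, and its limit lies in $T$. By maximality the limit is not in $\Omega$, so it lies in $X$. Let $\Phi(y,t)$ be this orbit, extended by its limit for $t\ge\tau(y)$. For $y\in X$, put $\Phi(y,t)=y$.

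The map $\Phi$ is continuous at $(y,t)$ when $y\notin X$ and $t<\tau(y)$, by continuous dependence on initial conditions. In the other cases, we use that an orbit moves at most $2\delta/\mu$ once it is within $\delta$ of $X$. This gives continuity at once when $y\in X$. If $y\notin X$ and $t\ge\tau(y)$, choose $t_0<\tau(y)$ with $d_X(\Phi(y,t_0))<\delta$. For $(y',t')$ near $(y,t)$, we have $t'>t_0$ and $|\Phi(y',t_0)-\Phi(y,t_0)|<\delta$. Hence $|\Phi(y',t')-\Phi(y,t)|\le\delta+6\delta/\mu$, and $\delta$ is arbitrary.

Set $\pi(y)=\Phi(y,2d_X(y)/\mu)$. This is a retraction with the stated bound. The homotopy $(y,t)\mapsto\Phi(y,2t\,d_X(y)/\mu)$, $t\in[0,1]$, fixes $X$ and preserves each $X_u$ in the statement. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Write points of $\R^{s+1}$ as $(\xi,z)$ with $\xi\in\R^s$, and fix $N\ge\max\{10,10/\eps'\}$. Let $Y$ be the boundary of the $N$-neighborhood of the disc $\{|\xi|\le4N,\ z=-N\}$. It is a sphere of reach $N$, and it contains the flat disc $\{|\xi|\le4N,\ z=0\}$. Let $Z$ be the double cone $\{|\xi|+|z-3|=1\}$, and put $X'=Y\cup Z$.

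The sets $Y$ and $Z$ are at distance $2$. So a point within $1/\sqrt2$ of $X'$ has all its nearest points on one of them. The nearest point is unique if it lies on $Y$, or if the point is outside the convex body bounded by $Z$. Inside that body, the distance to $Z$ is $(1-|\xi|-|z-3|)/\sqrt2$. Except at the center, where it equals $1/\sqrt2$, this distance can be increased at rate $1/\sqrt2$. Hence $\reach_\nu(X')\ge1/\sqrt2$ for every $\nu\le1/\sqrt2$.

Put $\tau=5\mu$. For integers $j\ge0$, define
\[
F(j\tau)=\begin{cases}4-j\tau&\text{if }j\tau\le1\text{ and }j\equiv1\pmod3,\\ 2+j\tau&\text{if }j\tau\le1\text{ and }j\equiv2\pmod3,\\ 0&\text{otherwise,}\end{cases}
\]
and interpolate linearly. The function $F$ is $\lambda$-Lipschitz for $\lambda=4/\tau$, and it vanishes on $[2,\infty)$. Let $G$ be the graph $z=F(|\xi|)$ over $\R^s$. Obtain the sphere $X$ from $Y$ by replacing the flat disc $\{|\xi|\le2,\ z=0\}$ with the part of $G$ above it.

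We show that $\reach_\mu(X)\ge N/2$. Let $0<d=d_X(y)<N/2$. If no nearest point of $y$ lies on the new part, then $y$ is on the normal to $Y$ at each nearest point, at a distance below the reach of $Y$. The nearest point is then unique, and $|\nabla(y)|=1$.

Otherwise, the closed ball of radius $d$ about $y$ meets $X$ and $G$ in the same set. Suppose that $y$ is above $G$; the other case is symmetric. For $x\in\Pi(y)$, the cone $x+\{(\xi,z):z\le-\lambda|\xi|\}$ lies on or below $G$, so it misses $B(y,d)$. Thus $n_x$ has nonpositive inner product with every vector in $\{z\le-\lambda|\xi|\}$. Its last coordinate is therefore at least
\[
\frac1{\sqrt{1+\lambda^2}}=\frac\mu{\sqrt{\mu^2+16/25}}\ge\mu .
\]
This holds for all $x\in\Pi(y)$, so $|\nabla(y)|\ge\mu$, as required.

The set $X\cap X'$ contains the part of $Y$ that was not replaced. It also contains the rings of $G$ with $|\xi|=j\tau\le2$. For $j\tau\le1$, these lie in turn on $Y$, on the upper half of $Z$, and on the lower half of $Z$. The remaining rings lie on $Y$. So every point of $X'$ is within $3\sqrt2\,\tau=30\mu/\sqrt2$ of $X\cap X'$. By compactness, some finite $P\subset X\cap X'$ has $d_P\le31\mu/\sqrt2\le31\mu\,\reach_\mu(X')$ on $X'$. Every point of $X$ is within $4$ of $X'$, so $d_P\le5\le\eps'N/2\le\eps'\,\reach_\mu(X)$ on $X$. \qed

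\end{document}
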